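\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\hn}[1]{\|#1\|_{\calH}}
\newcommand{\nn}[1]{\|#1\|_{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An Instance-wise View of FedAvg and FedProx:\\ The Gluing Number Determines the Communication Rounds}
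\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedAvg and FedProx compute locally in order to communicate less. For regression in a reproducing kernel Hilbert space, Su, Xu and Yang proved that both algorithms can be as accurate as centralized training without reaching a stationary point. That guarantee, however, needs as many rounds as gradient descent. Later work obtains savings when the clients are assumed to be similar.

We determine the number of rounds for every kernel and every partition of the data, up to an arbitrarily small power of the target accuracy. It is given by the \emph{gluing number} $\chi$, the factor by which the squared norm must grow when compatible local models are merged into one. Every schedule of local steps needs $\chi$ rounds to match the centralized oracle inequality, and a geometrically decreasing schedule nearly attains this bound. With server momentum, about $\sqrt\chi$ rounds suffice. On no instance can this be improved polynomially by a linear protocol that stays bounded when the clients' features are rotated, even with unlimited local computation. For Sobolev kernels we compute $\chi$ for data-scarce clients and for clients on disjoint or overlapping intervals. For two overlapping clients, $N^{\epsilon}$ rounds give the minimax rate with $N$ samples, whereas those protocols need a fixed power of $N$ to get halfway to the stationary point.
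\end{abstract}

\section{Introduction}

In federated learning, a server and $M$ clients fit a common model by exchanging models instead of data. The exchange is the expensive part. FedAvg \cite{fedavg} and FedProx \cite{fedprox} therefore let each client work on its own data between two rounds of averaging. As a side effect, their fixed points are in general not stationary points of the pooled empirical risk \cite{fedsplit}.

Su, Xu and Yang \cite{sxy} showed that this need not matter statistically. They studied regression in a reproducing kernel Hilbert space (RKHS) $\calH$, with $N$ samples split arbitrarily among the clients. Let $\hat f$ be the model after $T$ rounds of $s$ local steps of size $\eta$, started from zero. Their Proposition~3 gives
\begin{equation}\label{eq:oracle}
\E\nn{\hat f-f}^2\le C\Big(\nu\hn{f}^2+\frac{\sigma^2d_\nu}{N}+\nn{\Delta_f}^2\Big)\qquad\text{for all }f\in\calH,
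\end{equation}
with $\nu=1/(\eta sT)$. Here $d_\nu$ is the effective dimension, and $\Delta_f$ is the discrepancy between $f$ and the clients' true models. Centralized ridge regression satisfies \eqref{eq:oracle} with an absolute constant. In \cite{sxy} the constant grows like $\eta s$, so a bounded $C$ requires $T\gtrsim1/\nu$. Gradient descent achieves the same with no local steps. \emph{On a given dataset, how many rounds do FedAvg and FedProx need to be as accurate as centralized training?}

The usual approach assumes that the clients are similar and studies the worst case under that assumption. It says nothing useful about clients that observe different parts of the covariate space. It also cannot compare two algorithms on the same dataset. In particular, many methods have been designed to repair the fixed point of FedAvg \cite{scaffold,fedsplit,proxskip}. \emph{If the goal is estimation, can a more elaborate algorithm use fewer rounds?}

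\paragraph*{Contributions}
We introduce the gluing number $\chi\in[1,1/\nu]$ of a dataset (Definition~\ref{def:glue}). It depends on the covariates only. The first two results hold for every bounded kernel, every design, and every fixed $\epsilon>0$.
\begin{itemize}
\item FedAvg and FedProx need at least $\chi$ rounds to satisfy \eqref{eq:oracle}, under any schedule of local steps. If the local steps decrease geometrically, $O(\chi\nu^{-\epsilon})$ rounds suffice (Theorems~\ref{thm:upper} and~\ref{thm:plain}).
\item With server momentum, $O(\sqrt\chi\,\nu^{-\epsilon})$ rounds suffice. For the best aggregation weights, every \emph{stable linear protocol} needs $\Omega(\sqrt\chi)$ rounds on the same dataset (Theorem~\ref{thm:stable}). Such a protocol may use control variates and exact local solves, and may be tuned to the whole design. So FedAvg with momentum is instance-optimal in this class, up to the factor $\nu^{-\epsilon}$.
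\item We compute $\chi$ for Sobolev kernels (Theorems~\ref{thm:iid} and~\ref{thm:arcs}, summarized in Table~\ref{tab}). We also show that, for stable protocols, approaching the stationary point can be polynomially more expensive than optimal estimation.
\end{itemize}
The constant in \eqref{eq:oracle} that we attain grows as $\epsilon\to0$. Thus we determine the exponent of the round complexity, and not its exact order.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Local covariates & Gluing number $\chi$\\
\midrule
$n$ uniform samples per client & $1+(d/n)^{\alpha}$, up to logarithms\\
$M$ disjoint intervals, $M\ll d$ & $Md^{\alpha-1}$\\
$M$ intervals with overlap $\delta$, $1/d\le\delta\ll1/M$ & $M\delta^{1-\alpha}$\\
\bottomrule
\end{tabular}
\caption{Sobolev kernels with eigenvalue decay $j^{-\alpha}$, at the minimax rate $\nu=d^{-\alpha}$, where $d=N^{1/(\alpha+1)}$. The guarantee of \cite{sxy} uses order $d^\alpha$ rounds in each row.}
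\label{tab}
\end{table}

\subsection{Related work}

\paragraph*{On the benefit of local steps}
The closest work is \cite{sxy}, from which we take the model, the criterion \eqref{eq:oracle}, and the description of one round. In the worst case local computation saves no rounds \cite{as15}, even when the clients share a minimizer \cite{patel24}. The latter paper asks for better measures of heterogeneity. Hessian similarity gives savings for DANE \cite{dane}, and recently sharp or nearly sharp rates for SCAFFOLD \cite{tovmasyan} and local SGD \cite{patel26}. The lower bounds in this literature are proved on constructed instances, whereas ours hold on each instance.

Charles and Kone\v{c}n\'y \cite{ck21} showed that local steps trade conditioning against bias, and Wang \cite{wang26} found the exact worst-case trade-off for a fixed local update. Anyszka et al.\ \cite{anyszka} give instance-dependent upper bounds for extrapolated FedProx under interpolation. Decreasing the number of local steps is a known idea; see \cite{mills}.

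\paragraph*{Distributed kernel regression}
One-shot averaging \cite{zdw} and its multi-round refinements \cite{lwz,meng} attain optimal rates for identically distributed clients, provided that the number of clients is limited. Theorem~\ref{thm:iid} covers every number of clients and includes a lower bound.

\paragraph*{Techniques}
The gluing number is a relative of the linear regularity constant in convex feasibility \cite{bb96} and of the stable decomposition constant of Schwarz methods \cite{tw05}, where the role of overlap is classical. Our schedule resembles homotopy smoothing \cite{homotopy}. The momentum coefficients are those of Brakhage's semi-iterative method \cite[Section~6.3]{ehn}. The proof of Theorem~\ref{thm:stable} is inspired by the polynomial method for quantum queries \cite{beals}, and it uses a form of the little Grothendieck theorem \cite{pisier}.

\section{Problem Formulation}

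\paragraph{System model.}
Client $i\in[M]$ holds $n_i$ pairs $(x_{ij},y_{ij})$. Put $N=\sum_in_i$ and $w_i=n_i/N$. The covariates, called the \emph{design}, are fixed and arbitrary.

\paragraph{Data heterogeneity.}
The responses are $y_{ij}=f_i^*(x_{ij})+\xi_{ij}$. The models $f_i^*$ may differ. They lie in an RKHS $\calH$ whose kernel satisfies $k(x,x)\le1$. The noise variables are independent and centered, with variance at most $\sigma^2$.

\paragraph{Additional notation.}
Write $k_x=k(\cdot,x)$. We give $\reals^N$ the inner product $\ip uv_N=\frac1N\sum_{ij}u_{ij}v_{ij}$. For $f\in\calH$ and a tuple $\bg=(g_1,\dots,g_M)\in\calH^M$ of local models, define
\[
Sf=(f(x_{ij}))_{ij},\qquad J\bg=(g_i(x_{ij}))_{ij},\qquad\nn f=\nn{Sf}.
\]
The local and pooled covariance operators are $\Sigma_i=\frac1{n_i}\sum_jk_{x_{ij}}\otimes k_{x_{ij}}$ and $\Sigma=S^*S=\sum_iw_i\Sigma_i$. The local Gram matrix is $K_i=\frac1{n_i}(k(x_{ij},x_{ij'}))_{jj'}$. We fix $\nu\in(0,1]$ and put
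\[
d_\nu=\Tr\big(\Sigma(\Sigma+\nu)^{-1}\big),\qquad\Delta_f=J(f_1^*,\dots,f_M^*)-Sf.
\]
Operator and Hilbert--Schmidt norms are written $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$.

\begin{definition}[Efficiency]
An estimator $\hat f$ is \emph{$C$-efficient}, for $C\ge1$, if \eqref{eq:oracle} holds for all $f,f_1^*,\dots,f_M^*\in\calH$.
\end{definition}

\section{FedAvg and FedProx with Annealing}\label{sec:alg}

Let $\ell_i(f)=\frac1{2n_i}\sum_j(f(x_{ij})-y_{ij})^2$. The server averages with \emph{weights} $\pi$, which always means a probability vector with $\pi_i\ge w_i/2$. The standard choice is $\pi=w$, and other weights are needed only in Section~\ref{sec:stable}. One round maps the global model $f$ to $\Phi_\tau(f)=\sum_i\pi_if_i$, where $f_i$ is the local update with \emph{local time} $\tau>0$.

\paragraph{FedAvg}
Client $i$ starts at $f$ and takes $s$ gradient steps of size $\eta$ on $(w_i/\pi_i)\ell_i$. The local time is $\tau=\eta s$. We require $\eta(w_i/\pi_i)\|K_i\|\le1$ for all $i$. Any $\tau$ can be realized with $s=\lceil2\tau\rceil$.

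\paragraph{FedProx}
Client $i$ returns the minimizer of $g\mapsto(w_i/\pi_i)\ell_i(g)+\frac1{2\tau}\hn{g-f}^2$.

\paragraph{Stages}
A \emph{stage} consists of $R$ rounds with the same $\tau$, and maps $f^0$ to $f^R$. A \emph{plain} stage iterates $f^{r+1}=\Phi_\tau(f^r)$. A \emph{momentum} stage sets $f^{-1}=f^0$ and iterates
\begin{equation}\label{eq:mom}
f^{r+1}=f^r+\frac{2r-1}{2r+3}(f^r-f^{r-1})+\frac{8r+4}{2r+3}\big(\Phi_\tau(f^r)-f^r\big).
\end{equation}
To treat both at once, put $Q=R$ for plain stages and $Q=(2R+1)^2$ for momentum stages.

\paragraph{Annealing}
The \emph{annealed} algorithm starts from zero and runs $L\ge2$ stages, hence $LR$ rounds. Stage $l$ uses the local time
\begin{equation}\label{eq:sched}
\tau_l=\frac{1}{\nu Q\rho^{\,l-1}},\qquad\rho=\max\big\{1,(\nu Q)^{-1/(L-1)}\big\}.
\end{equation}
The schedule depends only on $\nu$, $L$ and $R$, and it ends with $\tau_L\le1$. With $s=\lceil2\tau_l\rceil$, a FedAvg client computes at most $2L/\nu+LR$ gradients in total.

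\section{Recursive Dynamics of a Stage}\label{sec:dyn}

This section describes what one stage achieves. The proofs are in Appendix~\ref{app:dyn}. Give $\calH^M$ the norm $\|\bg\|_\pi^2=\sum_i\pi_i\hn{g_i}^2$. The map $\iota f=(f,\dots,f)$ is then an isometry, $\iota^*$ is the server's average, and $S=J\iota$. The matrix $D=JJ^*$ is block diagonal with blocks $(w_i/\pi_i)K_i$, so $\|D\|\le2$. The next lemma restates identities from \cite[Section~4]{sxy}.

\begin{lemma}\label{lem:round}
For both algorithms, the tuple of local updates is $\iota f+J^*W(y-Sf)$, where $W$ is a symmetric matrix with
\[
\tau(I+\tau D)^{-1}\preceq W\preceq\tau I,\qquad0\preceq J^*WJ\preceq I.
\]
In particular, $\Phi_\tau(f)=f+S^*W(y-Sf)$.
\end{lemma}

The analysis in \cite{sxy} pays for the condition number of $W$. We instead measure the residual in the norm
\begin{equation}\label{eq:taunorm}
|v|_\tau^2=\ip{v}{(I+\tau D)^{-1}v}_N=\min_{\bg\in\calH^M}\Big\{\nn{v-J\bg}^2+\frac1\tau\|\bg\|_\pi^2\Big\},
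\end{equation}
which satisfies $|v|_\tau\le\nn v\le\sqrt{1+2\tau}\,|v|_\tau$.

\begin{proposition}\label{prop:stage}
If a stage with local time $\tau$ maps $f$ to $f^+$, then for every $h\in\calH$,
\begin{align*}
|y-Sf^+|_\tau&\le\nn{y-Sh}+\hn{f-h}/\sqrt{\tau Q},\\
\hn{f^+-h}&\le\hn{f-h}+\sqrt{\tau Q}\,\nn{y-Sh}.
\end{align*}
\end{proposition}

By \eqref{eq:taunorm}, a stage leaves a residual that each client could largely remove with a small correction of its own. If a single small correction works for all clients, the next stage can find it with a shorter local time.

\section{Convergence Results}

\subsection{The gluing number}\label{sec:glue}

The following quantity is the cost of replacing $M$ local corrections by one.

\begin{definition}[Gluing number]\label{def:glue}
For $C\ge1$, let $\chi_C(\pi)$ be the least $\chi\ge1$ with the following property. For all $f\in\calH$ and $\bg\in\calH^M$, there is $g\in\calH$ such that
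\begin{equation}\label{eq:glue}
\hn g^2\le\chi\|\bg\|_\pi^2\qquad\text{and}\qquad\nn{f-g}^2\le C\big(\nn{Sf-J\bg}^2+\nu\hn f^2\big).
\end{equation}
\end{definition}

In words, if $f$ is close to a function of small norm on each client separately, then it is close to a function of small norm on the pooled data. This does not ask the clients to resemble each other. Up to constants, the gluing number can be read off the local covariance operators.

\begin{proposition}\label{prop:basic}
We always have $\chi_C(\pi)\le1/\nu$. Moreover, $\chi=\chi_C(w)$ satisfies
\begin{equation}\label{eq:jensen}
\Sigma(\chi\Sigma+\lambda)^{-1}\preceq C\Big(\sum_iw_i\Sigma_i(\Sigma_i+\lambda)^{-1}+\frac\nu\lambda\Big)\qquad\text{for all }\lambda>0.
\end{equation}
Conversely, if \eqref{eq:jensen} holds for some $\chi\ge1$, then $\chi_{2C}(w)\le2C\chi$.
\end{proposition}

\subsection{Round complexity of FedAvg and FedProx}\label{sec:rounds}

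\begin{theorem}[Upper bound]\label{thm:upper}
Let $\hat f$ be the output of annealed FedAvg or FedProx, with or without momentum. Suppose that
\[
Q\ge\chi_C(\pi)^{1-1/L}\,\nu^{-1/L}.
\]
Then, for all $y\in\reals^N$ and $f\in\calH$,
\begin{equation}\label{eq:path}
\nn{\hat f-f}^2+\nu\hn{\hat f-f}^2\le(81C)^L\big(\nn{y-Sf}^2+\nu\hn f^2\big).
\end{equation}
Consequently, $\hat f$ is $(81C)^L$-efficient.
\end{theorem}

\begin{theorem}[Lower bound for every schedule]\label{thm:plain}
Let $T\ge1$ and $\hat f=\Phi_{\tau_T}\circ\dots\circ\Phi_{\tau_1}(0)$, where each round is a FedAvg or FedProx round with weights $\pi$ and an arbitrary local time. If $\hat f$ is $C$-efficient, then $T\ge\chi_C(\pi)$.
\end{theorem}

The proofs are in Appendix~\ref{app:rounds}. We record three consequences.
\begin{itemize}
\item Take any sequence of problems with $\nu\to0$ and $\chi_C(\pi)=\nu^{-a+o(1)}$ for every large fixed $C$. Without momentum, a bounded efficiency constant is attainable in $\nu^{-a-\epsilon}$ rounds and is not attainable in $\nu^{-a+\epsilon}$ rounds. So local steps improve polynomially on $1/\nu$ exactly when $a<1$.
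\item By \eqref{eq:path}, $\hat f$ minimizes the ridge objective $\nn{y-Sf}^2+\nu\hn f^2$ up to a constant \emph{factor}. This suffices for estimation, and it is much weaker than stationarity.
\item The guarantee extends to unseen data. Let a test distribution $\mathbb P'$ have covariance operator $\Sigma'$, and put $\Omega=(\Sigma+\nu)^{-1/2}\Sigma'(\Sigma+\nu)^{-1/2}$. If all $f_i^*$ equal $f^*$, the last step of the proof also gives
\[
\E\|\hat f-f^*\|_{L^2(\mathbb P')}^2\le(81C)^L\big(\nu\hn{f^*}^2\|\Omega\|+\sigma^2\Tr(\Omega)/N\big).
\]
\end{itemize}

\begin{example}[A constant local time does not suffice]\label{ex:const}
Take the linear kernel on $\reals^2$, and let $a=8C\nu\le1$. Client 1 has covariates $e_1$ and $\sqrt a\,e_2$. Client 2 has $\sqrt a\,e_1$ and $\sqrt a\,e_2$. Then $\chi_1(w)\le2$. However, $T$ plain rounds with weights $w$ and a common local time can be $C$-efficient only if $4T+2\ge1/(C\sqrt{8\nu})$.
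\end{example}

\subsection{Optimality among stable linear protocols}\label{sec:stable}

We now allow a much larger class of algorithms.

\begin{definition}[Linear protocol]
A \emph{linear protocol} with $T\ge1$ rounds builds a list of elements of $\calH$, which is initially empty. In each round, every client $i$ sees the list $(z_l)$ from the earlier rounds. It appends finitely many elements of the form
\begin{equation}\label{eq:msg}
\sum_la_lz_l+\sum_j\Big(\sum_{j'}b_{jj'}y_{ij'}+\sum_{j',l}c_{jj'l}\ip{z_l}{k_{x_{ij'}}}\Big)k_{x_{ij}}.
\end{equation}
The output is a linear combination of the final list. All coefficients may depend on the kernel, on $\nu$, and on the entire design, but not on $y$. They may be random, independently of the noise, provided that the output is integrable.
\end{definition}

Any sequence of local gradient, minibatch or proximal steps produces an element of the form \eqref{eq:msg}, with coefficients that involve the data only through $K_i$. Control variates and momentum buffers are further entries of the list.

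\begin{definition}[Stability]
Take linear isometries $U_1,\dots,U_M:\calH\to\calH\oplus\reals$ and $f'\in\calH\oplus\reals$. Run the protocol with the same coefficients, with $U_ik_{x_{ij}}$ in place of $k_{x_{ij}}$, and with $y_{ij}=\ip{f'}{U_ik_{x_{ij}}}$. The protocol is \emph{$\Gamma$-stable}, for $\Gamma\ge1$, if the expected norm of the output is always at most $\Gamma\|f'\|$.
\end{definition}

These rotations leave every $K_i$ unchanged, and the data are noiseless with a common true model. The output only has to stay bounded; it need not be accurate.

All the algorithms of Section~\ref{sec:rounds} are $2$-stable, because Proposition~\ref{prop:stage} with $h=f'$ shows that no stage increases the distance to $f'$. FedSplit \cite{fedsplit} started at zero is also $2$-stable: it composes two nonexpansive reflections, both of which fix $(f',\dots,f')$. More generally, a linear method is stable whenever its iterates stay within $O(\|f'\|)$ of a common minimizer $f'$ without any similarity assumption.

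\begin{theorem}[Lower bound for every stable protocol]\label{thm:stable}
Suppose that a $\Gamma$-stable linear protocol with $T$ rounds is $C$-efficient on a given design. Then there are weights $\pi$ such that
\[
\chi_C(\pi)\le24\,\Gamma^2T^2.
\]
\end{theorem}

The proof, in Appendix~\ref{app:stable}, rotates each client's features by an angle $\theta$ toward one new direction. To first order, a common model along this direction looks like different models at different clients. The output is a bounded trigonometric polynomial of degree $2T$ in $\theta$, so its derivative at zero has norm $O(T)$. That derivative is a glued model.

\begin{corollary}[Instance optimality]\label{cor:opt}
Under the hypothesis of Theorem~\ref{thm:stable}, there are weights $\pi$ such that, for every $L\ge2$, annealed FedAvg and FedProx with momentum are $(81C)^L$-efficient within $3L\Gamma T\nu^{-1/(2L)}$ rounds.
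\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} with the least $R$ such that $(2R+1)^2\ge24\Gamma^2T^2\nu^{-1/L}$.
\end{proof}

The weights come from a duality argument. For balanced data we have $\pi_i\le Mw_i$, so the standard weights lose at most a further factor $\sqrt M$. In Section~\ref{sec:sob} they lose at most a polylogarithmic factor.

\begin{remark}[Scope of the lower bound]
Stability cannot be dropped. Let two clients hold one unit feature each, at a small angle $\theta$. Two rounds of gradient descent interpolate the data if the stepsizes are the inverse eigenvalues of $\Sigma$. For small enough $\nu$ this is $2$-efficient, although $\chi_C\gtrsim\theta^{-2}$, as one sees by gluing $k_{x_{11}}$ and $-k_{x_{21}}$. Likewise, DANE or SCAFFOLD tuned to a promise of Hessian similarity need not be stable, and such methods can be faster. Theorem~\ref{thm:stable} also excludes nonlinear methods, such as conjugate gradients, and methods that transmit covariates or covariance matrices.
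\end{remark}

\subsection{Characterization of gluing numbers for Sobolev kernels}\label{sec:sob}

Let $\calH$ be the Sobolev space of integer order $m>p/2$ on the torus $\reals^p/\mathbb Z^p$. Its squared norm is $c_*(\|f\|_{L^2}^2+\|\nabla^mf\|_{L^2}^2)$, with $c_*$ chosen so that $k(x,x)=1$. Put
\[
\alpha=2m/p>1,\qquad d=N^{1/(\alpha+1)},\qquad\nu=d^{-\alpha}=d/N.
\]
In this subsection, implicit constants depend only on $m$, $p$ and $C$. Every design has $d_\nu\lesssim d$: bound $\Sigma(\Sigma+\nu)^{-1}$ by $I$ on the $d$ lowest Fourier modes and by $\Sigma/\nu$ on the others. So for $\sigma=1$ and a common $f^*$ in the unit ball, an efficient estimator attains the minimax rate $\nu$. The proofs are in Appendix~\ref{app:sob}.

\subsubsection{Data-scarce clients}

\begin{theorem}\label{thm:iid}
Let every client have $n$ covariates, all independent and uniform. Fix $C\ge12$. With probability tending to one as $N\to\infty$, uniformly in $n$, the following hold.
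\begin{enumerate}
\item[(a)] $\chi_C(w)\lesssim1+(d\log N/n)^\alpha$, and $\chi_C(\pi)\gtrsim(d/n)^\alpha$ for all weights $\pi$.
\item[(b)] Let the noise be standard Gaussian. Suppose that a linear protocol satisfies $\E\nn{\hat f-f^*}^2\le C\nu$ whenever all $f_i^*$ equal one $f^*$ with $\hn{f^*}\le1$. If it is $\Gamma$-stable, then $T\gtrsim(d/n)^{\alpha/2}/\Gamma$. If it has the form in Theorem~\ref{thm:plain}, then $T\gtrsim(d/n)^\alpha$.
\end{enumerate}
\end{theorem}

Thus local steps save a factor of about $n^\alpha$ even when $n$ is far below the effective dimension. Part (b) shows that here the lower bounds apply to the minimax rate alone, with no requirement of robustness to model heterogeneity.

\subsubsection{Covariate heterogeneity with disjoint or overlapping supports}

The next design extends the one used in the experiment of \cite[Section~6.4]{sxy}. Let $p=1$ and $\calZ=\{j/N_0:0\le j<N_0\}$, and let $M$ be an even divisor of $N_0$. Client $i$ has one observation at each point of $\calZ$ in the arc $[\frac{i-1}M-\delta,\frac iM+\delta)$, where $\delta\ge0$. Put $\omega=\max\{\delta,1/d\}$ and assume $M\omega\le1/4$.

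\begin{theorem}\label{thm:arcs}
There is $C_0=C_0(m)$ such that the following hold for each fixed $C\ge C_0$ and all large $N$.
\begin{enumerate}
\item[(a)] $\chi_C(w)\lesssim M\omega^{1-2m}$. If $M\omega$ is below a constant depending on $m$ and $C$, then $\chi_C(\pi)\gtrsim M\omega^{1-2m}$ for all weights $\pi$.
\item[(b)] Let $M=2$ and $\delta=1/8$, and let $\hat f_\nu$ minimize the ridge objective. If a $\Gamma$-stable linear protocol satisfies $\E\hn{\hat f-\hat f_\nu}\le\frac12\hn{\hat f_\nu}$ for every $y$, then $T\gtrsim d^{\,m-1/2}/\Gamma$.
\end{enumerate}
\end{theorem}

\noindent\emph{Overlap matters where similarity is absent.} For two clients, $\|\Sigma_1-\Sigma_2\|\asymp1$ both at $\delta=0$ and at $\delta=1/8$. To see this, test on a fixed bump that only one client observes. Yet efficiency takes order $d^{2m-1}$ plain rounds or more in the first case, and $O(N^\epsilon)$ rounds in the second.

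\medskip
\noindent\emph{Stationarity costs more than estimation.} At $\delta=1/8$, FedAvg attains the minimax rate in $O(N^\epsilon)$ rounds. On the same design, a stable protocol needs order $N^{(2m-1)/(4m+2)}$ rounds just to halve its distance to the stationary point of the ridge objective.

\appendix

\section{Proofs in Section~\ref{sec:dyn}}\label{app:dyn}

\begin{proof}[\bf Proof of Lemma~\ref{lem:round}]
Together, the clients run gradient descent or a proximal step on $\sum_iw_i\ell_i(g_i)=\frac12\nn{J\bg-y}^2$. They do so in the norm $\|\cdot\|_\pi$, starting from $\iota f$. The result is $\iota f+J^*\vartheta(D)(y-Sf)$, where
\[
\vartheta(x)=\frac{1-(1-\eta x)^s}{x}\quad\text{for FedAvg},\qquad\vartheta(x)=\frac{\tau}{1+\tau x}\quad\text{for FedProx},
\]
and $\vartheta(0)=\tau$. For $0\le\eta x\le1$ we have $\max\{0,1-\tau x\}\le(1-\eta x)^s\le e^{-\tau x}\le1/(1+\tau x)$. So in both cases $\tau/(1+\tau x)\le\vartheta(x)\le\min\{\tau,1/x\}$ on the spectrum of $D$. Take $W=\vartheta(D)$, and note that $\|J^*WJ\|=\|W^{1/2}DW^{1/2}\|\le1$.
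\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:stage}]
Put $v=y-Sh$, $B=W^{1/2}S$ and $A=B^*B$. By Lemma~\ref{lem:round}, $0\preceq A\preceq I$ and $\Phi_\tau(z)-z=-A(z-h)+B^*W^{1/2}v$. By induction on $r$,
\begin{equation}\label{eq:poly}
f^r-h=\phi_r(A)(f-h)+\psi_r(A)B^*W^{1/2}v
\end{equation}
for polynomials with $\phi_r(x)=1-x\psi_r(x)$. We claim that on $[0,1]$,
\begin{equation}\label{eq:polybd}
|\phi_R|\le1,\qquad x\phi_R^2\le1/Q,\qquad x\psi_R^2=(1-\phi_R)\psi_R\le Q.
\end{equation}
For a plain stage, $\phi_R=(1-x)^R$. The claim follows from $xe^{-2Rx}\le1/R$ and $0\le\psi_R\le R$.

For a momentum stage, $\phi_{-1}=\phi_0=1$, and \eqref{eq:mom} gives
\[
(2r+3)\phi_{r+1}=2(1-2x)(2r+1)\phi_r-(2r-1)\phi_{r-1}.
\]
With $x=\sin^2\theta$, the solution is
\[
\phi_R=\frac{\sin((2R+1)\theta)}{(2R+1)\sin\theta}=\frac1{2R+1}\sum_{|j|\le R}\cos(2j\theta).
\]
These two expressions give the first two bounds. Since $1-\cos(2j\theta)\le2j^2x$, we have $0\le\psi_R\le\frac23R(R+1)$. Together with $1-\phi_R\le2$, this gives the third bound.

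The second inequality of the proposition follows from \eqref{eq:poly}, \eqref{eq:polybd} and $W\preceq\tau I$. For the first, \eqref{eq:poly} gives
\[
W^{1/2}(y-Sf^+)=\phi_R(BB^*)W^{1/2}v-B\phi_R(A)(f-h).
\]
The right side has norm at most $\sqrt\tau\nn v+\hn{f-h}/\sqrt Q$. The left side has norm at least $\sqrt\tau\,|y-Sf^+|_\tau$, by Lemma~\ref{lem:round}.
\end{proof}

\section{Proofs in Sections~\ref{sec:glue} and~\ref{sec:rounds}}\label{app:rounds}

\begin{proof}[\bf Proof of Proposition~\ref{prop:basic}]
Let $F(h)=\nn{Sh-J\bg}^2+\nu\hn h^2$, with minimizer $g=(\Sigma+\nu)^{-1}S^*J\bg$. Then $\nn{f-g}^2\le F(f)-F(g)\le F(f)$. Also $\hn g^2\le\nn{J\bg}^2/(4\nu)\le\|\bg\|_\pi^2/(2\nu)$. This proves the first claim.

For the others, let $A=\sum_iw_i\Sigma_i(\Sigma_i+\lambda)^{-1}$. We have
\begin{align}
\lambda\ip f{Af}&=\min_{\bg}\big\{\nn{Sf-J\bg}^2+\lambda\|\bg\|_w^2\big\},\label{eq:varA}\\
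\lambda\ip f{\Sigma(\chi\Sigma+\lambda)^{-1}f}&=\min_g\big\{\nn{f-g}^2+\lambda\hn g^2/\chi\big\}.\label{eq:varS}
\end{align}
Gluing the minimizer of \eqref{eq:varA} and inserting the result in \eqref{eq:varS} proves \eqref{eq:jensen}.

Conversely, let $f$ and $\bg$ be given. If either is zero, take $g=0$. Otherwise put $\lambda=F(f)/\|\bg\|_w^2$. By \eqref{eq:jensen} and \eqref{eq:varA}, the minimum in \eqref{eq:varS} is at most $2CF(f)$. Its minimizer satisfies \eqref{eq:glue} with $2C\chi$ and $2C$ in place of $\chi$ and $C$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Write $\chi=\chi_C(\pi)$. We first check that $Q\ge\chi\rho$. If $\rho>1$, this is the hypothesis rearranged. If $\rho=1$, then $Q\ge1/\nu\ge\chi$. Hence \eqref{eq:sched} gives
\begin{equation}\label{eq:ratio}
\chi\tau_l\le Q\tau_{l+1}\le1/\nu\qquad(1\le l<L).
\end{equation}
Fix $y$ and $f$, and put $u=y-Sf$. Let $\hat f_l$ be the model after stage $l$, and let $\mu_l=(9\sqrt C)^{l-1}(\nn u+\sqrt\nu\hn f)$. We show by induction that
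\begin{equation}\label{eq:ind}
|y-S\hat f_l|_{\tau_l}\le\mu_l,\qquad\sqrt\nu\,\hn{\hat f_l-f}\le\mu_l.
\end{equation}
For $l=1$ this is Proposition~\ref{prop:stage} with $h=f$, because $\tau_1Q=1/\nu$.

Assume \eqref{eq:ind} for some $l<L$, and put $e=f-\hat f_l$. Since $Se=(y-S\hat f_l)-u$, we have $|Se|_{\tau_l}\le2\mu_l$. By \eqref{eq:taunorm}, there is $\bg$ with $\nn{Se-J\bg}\le2\mu_l$ and $\|\bg\|_\pi\le2\mu_l\sqrt{\tau_l}$. Apply Definition~\ref{def:glue} to $(e,\bg)$ and use \eqref{eq:ratio}. This gives $g\in\calH$ with
\[
\hn g\le2\mu_l\sqrt{Q\tau_{l+1}},\qquad\nn{e-g}\le\sqrt{5C}\,\mu_l.
\]
Put $h=\hat f_l+g$. Then $y-Sh=u+S(e-g)$ has norm at most $(1+\sqrt{5C})\mu_l$. Proposition~\ref{prop:stage} for stage $l+1$, together with \eqref{eq:ratio}, yields
\begin{align*}
|y-S\hat f_{l+1}|_{\tau_{l+1}}&\le(3+\sqrt{5C})\mu_l,\\
\sqrt\nu\,\hn{\hat f_{l+1}-f}&\le\sqrt\nu\big(\hn{\hat f_{l+1}-h}+\hn g+\hn e\big)\le(6+\sqrt{5C})\mu_l.
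\end{align*}
Since $6+\sqrt{5C}\le9\sqrt C$, the induction is complete.

Now $\tau_L\le1$, so $\nn{\hat f-f}\le\sqrt3\,|S(\hat f-f)|_{\tau_L}\le2\sqrt3\,\mu_L$. The left side of \eqref{eq:path} is therefore at most
\[
13\mu_L^2\le26(81C)^{L-1}\big(\nn u^2+\nu\hn f^2\big),
\]
which proves \eqref{eq:path}.

Finally, $\hat f=Gy$ for a linear map $G$. With $\bar y=\E y=Sf+\Delta_f$,
\[
\E\nn{\hat f-f}^2\le\nn{G\bar y-f}^2+\frac{\sigma^2}N\|SG\|_{\rm HS}^2.
\]
The first term is bounded by \eqref{eq:path} at $\bar y$. Taking $f=0$ in \eqref{eq:path} gives $\|(\Sigma+\nu)^{1/2}G\|^2\le(81C)^L$. Hence $\|SG\|_{\rm HS}^2\le(81C)^L\|S(\Sigma+\nu)^{-1/2}\|_{\rm HS}^2=(81C)^Ld_\nu$.
\end{proof}

From now on, $Gy$ denotes the output of a linear protocol on responses $y$, averaged over its internal randomness. The next lemma says that an efficient protocol must itself glue.

\begin{lemma}\label{lem:glues}
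A $C$-efficient linear protocol satisfies, for all $f$ and $\bg$,
\begin{equation}\label{eq:noiseless}
\nn{f-GJ\bg}^2\le C\big(\nn{Sf-J\bg}^2+\nu\hn f^2\big).
\end{equation}
Hence, if $\chi\ge1$ and $\hn{GJ\bg}^2\le\chi\|\bg\|_\pi^2$ for all $\bg$, then $\chi_C(\pi)\le\chi$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:oracle} with true models $tg_i$ and comparator $tf$. The mean output is $tGJ\bg$. Use Jensen's inequality, divide by $t^2$, and let $t\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:plain}]
Run the algorithm on $y=J\bg$. In a given round, put $V=J^*WJ$, so that $0\preceq V\preceq I$. By Lemma~\ref{lem:round},
\[
\Phi_\tau(f)=\iota^*\big((I-V)\iota f+V\bg\big).
\]
Since $(I-V)^2+V^2\preceq I$, the row operator $(I-V,\;V)$ is a contraction. So $\hn{\Phi_\tau(f)}^2\le\hn f^2+\|\bg\|_\pi^2$. After $T$ rounds,
\begin{equation}\label{eq:plainsens}
\hn{GJ\bg}^2\le T\|\bg\|_\pi^2,
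\end{equation}
and Lemma~\ref{lem:glues} applies.
\end{proof}

\begin{proof}[\bf Details of Example~\ref{ex:const}]
Here $\Sigma_1=\mathrm{diag}(1,a)/2$ and $\Sigma_2=\mathrm{diag}(a,a)/2$. Consider the ridge solution $g$ in the proof of Proposition~\ref{prop:basic}. Each of its coordinates combines those of $g_1$ and $g_2$ with nonnegative coefficients of sum at most one. Hence $\|g\|^2\le2\|\bg\|_w^2$, and $\chi_1(w)\le2$.

Now apply \eqref{eq:noiseless} with $f=g_1=g_2=e_2$. The error in the second coordinate is at least $1-T\tau a/2$, and it must be at most $1/2$. So $\tau a\ge1/T$. Next take $f=g_1=0$ and $g_2=e_1$. After every round, the first coordinate is at least $\frac{\tau a}{2(2+\tau a)}\ge\frac1{4T+2}$. By \eqref{eq:noiseless}, its final square is at most $Ca=8C^2\nu$.
\end{proof}

\section{Proofs in Section~\ref{sec:stable}}\label{app:stable}

\begin{lemma}\label{lem:rotate}
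A $\Gamma$-stable linear protocol with $T$ rounds satisfies $\hn{GJ\bg}\le2\Gamma T\max_i\hn{g_i}$ for all $\bg$.
\end{lemma}
\begin{proof}
By homogeneity and convexity, we may assume that $\hn{g_i}=1$ for all $i$. For $\theta\in\reals$, define the isometries
\[
U_i(\theta)z=\big(z+(\cos\theta-1)\ip z{g_i}g_i,\ \sin\theta\,\ip z{g_i}\big)\in\calH\oplus\reals.
\]
Take $f'=(0,1)$. The responses in the definition of stability are then $y=\sin\theta\cdot J\bg$. Let $F(\theta)$ be the output, so that $\E\|F(\theta)\|\le\Gamma$ for every $\theta$.

Condition on the coefficients of the protocol. The features and the responses are trigonometric polynomials of degree at most one. By \eqref{eq:msg} and induction, the entries created in round $t$ have degree at most $2t$. So $F$ has degree at most $2T$. The output is linear in the responses and continuous in the features. Hence $F(0)=0$, and $F'(0)=\lim_{\theta\to0}F(\theta)/\theta$ is the output on the original design with responses $J\bg$.

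We use Bernstein's inequality in the form of M.~Riesz's interpolation formula \cite[Chapter~X]{zygmund}. It provides fixed nodes $\theta_j$ and numbers $c_j$, with $\sum_j|c_j|=2T$, such that $F'(0)=\sum_jc_jF(\theta_j)$ for all trigonometric polynomials of degree at most $2T$. Therefore $\hn{GJ\bg}=\|\E F'(0)\|\le2T\Gamma$.
\end{proof}

To replace the maximum by a weighted mean, we use a variant of the little Grothendieck theorem. We include its proof.

\begin{lemma}\label{lem:groth}
Let $V$ be a finite-dimensional Hilbert space. Let $\calT:V^M\to\calH$ be linear, with $\hn{\calT\bg}\le\Lambda\max_i\|g_i\|$ for all $\bg$. Then some probability vector $\pi'$ satisfies $\hn{\calT\bg}^2\le3\Lambda^2\sum_i\pi_i'\|g_i\|^2$ for all $\bg$.
\end{lemma}
\begin{proof}
Let $K<\infty$ be the supremum of $(\E\hn{\calT\bg}^2)^{1/2}$ over random $\bg$ with $\max_i\E\|g_i\|^2\le1$. Only second moments enter, so it suffices to consider centered Gaussian $\bg$. For these, $\E\|g_i\|^4\le3$.

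Write $g_i=g_i'+g_i''$, where $g_i'$ is the nearest point to $g_i$ in the ball of radius $r=\sqrt3/2$. Then $\|g_i''\|=(\|g_i\|-r)_+\le\|g_i\|^2/(4r)$, so $\E\|g_i''\|^2\le1/4$. The triangle inequality gives $K\le r\Lambda+K/2$. Hence $K^2\le3\Lambda^2$.

Every positive semidefinite operator $X$ on $V^M$ is the second moment of some $\bg$. Writing $X_{ii}$ for its diagonal blocks, we have shown that
\[
\min_{X\succeq0,\ \Tr X=1}\ \max_{\pi'}\Big\{3\Lambda^2\sum_i\pi_i'\Tr(X_{ii})-\Tr(\calT X\calT^*)\Big\}\ge0.
\]
The expression is affine in each variable, and both domains are compact and convex. By the minimax theorem, one $\pi'$ works for all $X$. Take $X$ of rank one.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:stable}]
Let $V$ be the span of all $k_{x_{ij}}$. Projecting each $g_i$ onto $V$ preserves $J\bg$ and does not increase norms. By Lemma~\ref{lem:rotate}, we may apply Lemma~\ref{lem:groth} with $\calT=GJ$ and $\Lambda=2\Gamma T$. For $\pi=(\pi'+w)/2$ this gives $\hn{GJ\bg}^2\le24\Gamma^2T^2\|\bg\|_\pi^2$. Now apply Lemma~\ref{lem:glues}.
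\end{proof}

\section{Proofs in Section~\ref{sec:sob}}\label{app:sob}

\subsection{Proof of Theorem~\ref{thm:iid}}

We use the Bernstein inequality with intrinsic dimension \cite[Chapter~7]{tropp}, \cite{minsker}, in the following form. Let $X_1,\dots,X_r$ be i.i.d.\ positive semidefinite operators. Suppose that $\|X_1\|\le b$, $\E X_1\preceq I$ and $\Tr(\E X_1)\le b$, where $b\ge1$. Then, for an absolute constant $c$ and $0<t\le1$,
\begin{equation}\label{eq:conc}
\mathbb P\Big\{\Big\|\frac1r\sum_lX_l-\E X_1\Big\|>t\Big\}\le cb\exp\Big(-\frac{rt^2}{cb}\Big).
\end{equation}
Let $\bar\Sigma=\E\Sigma$ and $\calN(\lambda)=\Tr(\bar\Sigma(\bar\Sigma+\lambda)^{-1})$. Then $\calN(\lambda)\asymp\lambda^{-1/\alpha}$ for $\lambda\le1$. By translation invariance, $\hn{(\bar\Sigma+\lambda)^{-1/2}k_x}^2=\calN(\lambda)$ for every $x$. Since $N/d=d^\alpha$, \eqref{eq:conc} shows that, with probability tending to one,
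\begin{equation}\label{eq:pooled}
\tfrac12(\bar\Sigma+\nu)\preceq\Sigma+\nu\preceq\tfrac32(\bar\Sigma+\nu).
\end{equation}
We work on this event.

\paragraph{Upper bound.}
Let $\lambda_0=\max\{\nu,(c_1\log N/n)^\alpha\}$ for a large constant $c_1$. We show that $\chi_{12}(w)\le\max\{16,\lambda_0/\nu\}$. By Proposition~\ref{prop:basic}, we may assume $\lambda_0<1$. For $\lambda\in[\lambda_0,1]$, put
\[
\calR=(\bar\Sigma+\lambda)^{-1},\qquad\bar A=\bar\Sigma\calR,\qquad E_i=\calR^{1/2}(\Sigma_i-\bar\Sigma)\calR^{1/2}.
\]
For large $c_1$ we have $\calN(\lambda)\le n/4$, and \eqref{eq:conc} gives $\mathbb P\{\|E_i\|>1/2\}\le N^{-3}$. Given $f$ and $\bg$, write $b=\|\bg\|_w$ and $\varepsilon^2=\nn{Sf-J\bg}^2+\nu\hn f^2$.

\emph{Case $\lambda_0=\nu$.} By a union bound and \eqref{eq:pooled}, with probability tending to one, $\Sigma\preceq3(\Sigma_i+\nu)$ for all $i$. If $\hn f\le b$, take $g=f$. Otherwise take $g=\sum_iw_ig_i$. Then $\hn g\le b$, and
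\[
\nn{f-g}^2\le\sum_iw_i\nn{f-g_i}^2\le3\nn{Sf-J\bg}^2+6\nu(\hn f^2+b^2)\le12\varepsilon^2.
\]

\emph{Case $\lambda_0>\nu$.} Now $M\ge d^\alpha/(c_1\log N)$, so $M/d$ is at least a fixed positive power of $N$. Put $A_i=\Sigma_i(\Sigma_i+\lambda)^{-1}$, $A=\frac1M\sum_iA_i$ and $Z=\bar A+\nu/\lambda$. Our aim is
\begin{equation}\label{eq:AZ}
A+\nu/\lambda\succeq Z/4.
\end{equation}

We first bound $\E A_i$, starting from $I-A_i=\lambda\calR^{1/2}(I+E_i)^{-1}\calR^{1/2}$. We always have $(I+E_i)^{-1}\succeq I-E_i$, which gives $\E A_i\preceq\bar A$. If $\|E_i\|\le1/2$, then $(I+E_i)^{-1}\preceq I-E_i+2E_i^2$. The last operator is always positive, and $I-A_i\preceq I$. Therefore
\[
I-A_i\preceq\lambda\calR^{1/2}(I-E_i+2E_i^2)\calR^{1/2}+\mathbf 1\{\|E_i\|>1/2\}\,I.
\]
Moreover, $\E E_i=0$ and $\E E_i^2\preceq(\calN(\lambda)/n)\bar A\preceq\bar A/4$. Since $\lambda\calR=I-\bar A$ commutes with $\bar A$, we obtain $\E A_i\succeq\bar A/2-N^{-3}$. As $\nu/\lambda\ge1/N$, it follows that $\E A_i+\nu/\lambda\succeq Z/2$.

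Next we bound $A_i$ almost surely. Every $z\in\calH$ satisfies $\sup_xz(x)^2\le\calN(\nu)\ip z{(\bar\Sigma+\nu)z}$, and
\begin{equation}\label{eq:tail}
(I-\bar A)(\bar\Sigma+\nu)(I-\bar A)\preceq\lambda Z.
\end{equation}
Insert $h=\bar Az$ in the formula
\[
\ip z{A_iz}=\min_h\big\{\hn h^2+\ip{z-h}{\Sigma_i(z-h)}/\lambda\big\}.
\]
This gives $A_i\preceq(1+\calN(\nu))Z$. Also $\Tr(\bar AZ^{-1})\le\calN(\nu)$. So \eqref{eq:conc} applies to the $M$ operators $Z^{-1/2}A_iZ^{-1/2}$, with norm and trace bound $1+\calN(\nu)\asymp d$ and with $t=1/4$. With probability tending to one, \eqref{eq:AZ} therefore holds for all $O(\log N)$ values $\lambda=2^j\lambda_0\le1$, $j\ge0$.

It remains to choose $g$. If $\varepsilon^2\le\lambda_0b^2$, take $g=f$, whose squared norm is at most $\lambda_0b^2/\nu$. If $\varepsilon\ge b$, take $g=0$, since then $\nn f\le\varepsilon+b\le2\varepsilon$. Otherwise, one of the above values of $\lambda$ satisfies $\lambda b^2\le\varepsilon^2\le2\lambda b^2$. By \eqref{eq:AZ} and \eqref{eq:varA},
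\[
\lambda\ip f{Zf}\le4(\varepsilon^2+\lambda b^2)\le8\varepsilon^2.
\]
Take $g=\bar Af$. Then $\hn g^2\le\ip f{Zf}\le16b^2$. By \eqref{eq:pooled} and \eqref{eq:tail}, $\nn{f-g}^2\le\frac32\lambda\ip f{Zf}\le12\varepsilon^2$.

\paragraph{Lower bounds.}
We may assume $n\le d$, so that $M\ge d^\alpha$. Put $\epsilon=1/(64C)$. Let $\calF$ be the set of real Fourier basis functions $f$, normalized in $L^2$, with $\epsilon^2\le\nu\hn f^2\le\epsilon$. Then $|\calF|\asymp d$. We claim that, for $f\in\calF$ and $g\in\calH$,
\begin{equation}\label{eq:big}
\nn{f-g}\le1/4\quad\Longrightarrow\quad\hn g^2\ge\hn f^2/4\gtrsim d^\alpha.
\end{equation}
Indeed, suppose that $\hn g<\hn f/2$. The Fourier basis is orthogonal in $\calH$, so the coefficient of $g$ along $f$ is below $1/2$. Then \eqref{eq:pooled} gives the contradiction
\[
\tfrac14<\|f-g\|_{L^2}^2\le2\nn{f-g}^2+\nu\hn{f-g}^2\le\tfrac18+\tfrac94\epsilon<\tfrac14.
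\]

Next we fit each $f\in\calF$ by local models of small norm. Fix a constant $0<\beta\le\epsilon$ with $2\beta Cd\le|\calF|/64$, and put $r=\frac14(\beta/n)^{1/p}$. Call $x_{ij}$ \emph{crowded} if client $i$ has another covariate within distance $2r$. Given $x_{ij}$, this event has probability at most $\beta$. Let $\Pi$ be the projection of $\reals^N$ onto the crowded coordinates, and let $\varphi(x)=(f(x))_{f\in\calF}$. The $M$ matrices $\frac1n\sum_{j\text{ crowded}}\varphi(x_{ij})\varphi(x_{ij})^\top$ are i.i.d., with mean at most $\beta I$ and trace at most $2|\calF|$. By \eqref{eq:conc}, with probability tending to one,
\begin{equation}\label{eq:crowd}
\nn{\Pi Sf}^2\le2\beta\|f\|_{L^2}^2\qquad\text{for all }f\in\mathrm{span}\,\calF.
\end{equation}
Fix a smooth function $\zeta$ supported in the unit ball, with $\zeta(0)=1$. For $f\in\calF$, put
\[
g_i(x)=\sum_{j\text{ not crowded}}f(x_{ij})\,\zeta\big((x-x_{ij})/r\big).
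\]
The bumps of client $i$ have disjoint supports, and each contains only one of its covariates. Hence
\[
J\bg=Sf-\Pi Sf,\qquad\max_i\hn{g_i}^2\lesssim nr^{p-2m}\lesssim n^\alpha.
\]

For (a), any $g$ as in \eqref{eq:glue} has $\nn{f-g}^2\le C(2\beta+\epsilon)<1/16$. By \eqref{eq:big}, $\chi_C(\pi)\gtrsim(d/n)^\alpha$.

For (b), the hypothesis and Jensen's inequality give $\nn{f-GSf}^2\le C\nu\hn f^2\le1/64$ for $f\in\calF$. At $f^*=0$ they give $\|SG\|_{\rm HS}^2\le CN\nu=Cd$. By \eqref{eq:crowd},
\[
\sum_{f\in\calF}\nn{G\Pi Sf}^2\le2\beta Cd\le|\calF|/64.
\]
So some $f\in\calF$ has $\nn{G\Pi Sf}\le1/8$, and its tuple $\bg$ satisfies $\nn{f-GJ\bg}\le1/4$. By \eqref{eq:big}, $\hn{GJ\bg}^2\gtrsim d^\alpha$. Comparing this with Lemma~\ref{lem:rotate} and with \eqref{eq:plainsens} gives the two claims. \qed

\subsection{Proof of Theorem~\ref{thm:arcs}}

Here $w_i=1/M$. Each grid point is held by one or two clients, so $N_0\le N\le2N_0$.

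We start with a sampling inequality. Let $I$ be an arc of length $2t$, where $1/d\le t\le1/4$, and let $I'$ be either open half of $I$. For large $N$ and all $u\in\calH$,
\begin{equation}\label{eq:samp}
\sup_Iu^2\lesssim\frac1{Nt}\sum_{x\in\calZ\cap I'}u(x)^2+t^{2m-1}\int_I|u^{(m)}|^2.
\end{equation}
For polynomials of degree below $m$, rescale $I$ to $[-1,1]$. The bound then follows from equivalence of norms and convergence of Riemann sums, because $Nt\ge N/d\to\infty$. A general $u$ differs from its Taylor polynomial by a remainder whose square is at most a constant times the last term. This proves \eqref{eq:samp}, with a constant depending only on $m$.

\paragraph{Upper bound in (a).}
In this paragraph all constants depend only on $m$. Take a smooth nonnegative partition of unity $(\zeta_i)$ such that $\zeta_i$ is supported in $(\frac{i-1}M-\omega,\frac iM+\omega)$, equals one on $[\frac{i-1}M+\omega,\frac iM-\omega]$, and satisfies $|\zeta_i^{(j)}|\lesssim\omega^{-j}$ for $j\le m$. Put $g=\sum_i\zeta_ig_i$.

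At most two terms of this sum are nonzero at any point. The derivatives of $\zeta_i$ vanish outside a set of length $4\omega$, and $\sup|g_i^{(j)}|\lesssim\hn{g_i}$ for $j<m$. By Leibniz's rule,
\begin{equation}\label{eq:pou}
\hn g^2\lesssim\omega^{1-2m}\sum_i\hn{g_i}^2=M\omega^{1-2m}\|\bg\|_w^2.
\end{equation}
By convexity,
\[
\nn{f-g}^2\le\frac2N\sum_i\sum_{x\in\calZ}\zeta_i(x)(f(x)-g_i(x))^2.
\]
The terms in which client $i$ holds $x$ contribute at most $2\nn{Sf-J\bg}^2$. Other terms occur only if $\omega=1/d$. They involve the $O(N/d)$ grid points within $1/d$ of $\frac{i-1}M$ or $\frac iM$. Bound them by \eqref{eq:samp} with $u=f-g_i$ and $t=1/d$, where $I$ is centered at that endpoint and $I'\subset(\frac{i-1}M,\frac iM)$. Since $d^{-2m}=\nu$, summing gives
\[
\nn{f-g}^2\lesssim\nn{Sf-J\bg}^2+\nu\hn f^2+\nu M\|\bg\|_w^2.
\]
If $\hn f^2\ge M\|\bg\|_w^2$, this and \eqref{eq:pou} prove \eqref{eq:glue} for some $C_0(m)$. Otherwise, $f$ itself can serve as $g$.

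\paragraph{Lower bound in (a).}
Take the constant functions $g_i=(-1)^i$, so that $\|\bg\|_\pi\asymp1$ for all $\pi$. Put $f=\sum_i\zeta_ig_i$. Then $\nn{Sf-J\bg}^2\lesssim M\omega$. Also $\nu\hn f^2\lesssim M\omega$, by \eqref{eq:pou} and $\nu\le\omega^{2m}$. So any $g$ as in \eqref{eq:glue} satisfies $\nn{Sg-J\bg}^2\lesssim M\omega$.

Let $t=K\omega$ for a large constant $K$, and assume $M\omega\le1/(2K)$. The arcs of length $2t$ centered at the points $i/M$ then have disjoint interiors. On the $i$-th arc, apply \eqref{eq:samp} to $g-g_i$ with the left half, and to $g-g_{i+1}$ with the right half. These two functions differ by $2$ everywhere. Summing over $i$,
\[
M\lesssim\frac1t\nn{Sg-J\bg}^2+t^{2m-1}\hn g^2\lesssim\frac MK+t^{2m-1}\hn g^2,
\]
with constants that do not depend on $K$. For large $K$ this gives $\hn g^2\gtrsim M\omega^{1-2m}$.

\paragraph{Part (b).}
Take $y=J\bg$ with $g_i=(-1)^i$. Let $\bar y(x)$ be the average of $(-1)^i$ over the clients whose arc contains $x$. This is a step function with four unit jumps, at distance $1/4$ from each other. Up to an additive constant, the ridge objective equals $\nn{f-\bar y}^2+\nu\hn f^2$.

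Smoothing the jumps at scale $1/d$ gives a function at which this expression is $O(1/d)$. Hence $\nn{\hat f_\nu-\bar y}^2\lesssim1/d$. Apply \eqref{eq:samp} on the two sides of one jump, as above, with $t=K/d$. We get $1\lesssim1/K+t^{2m-1}\hn{\hat f_\nu}^2$, and so $\hn{\hat f_\nu}^2\gtrsim d^{2m-1}$. By hypothesis, $\hn{GJ\bg}\ge\hn{\hat f_\nu}/2$. Lemma~\ref{lem:rotate} now gives $\Gamma T\gtrsim d^{\,m-1/2}$. \qed

\end{document}
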